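# ON UNIVERSALITY OF CENTRAL SOLUTIONS IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider a semidefinite program whose right hand side depends affinely on a parameter $u\in\Re^d$, whose other data are fixed, and which satisfies the primal-dual Slater condition for every $u$. Three objects describe its sensitivity. The first is a linear image $f(u)$ of the analytic center of the optimal set. The second is the set $\Sigma$ of parameters at which strict complementarity holds. The third is the limit $J(u)$ of the corresponding Jacobian along the central path, which exists on $\Sigma$ by a theorem of Sturm and Zhang. We determine exactly which triples $(f,\Sigma,J)$ occur, for programs of unrestricted size. They are the semialgebraic triples in which $f$ is locally bounded and $J$ gives the derivative of $f$, with finitely many exceptions, along each $C^1$ semialgebraic curve in $\Sigma$. In particular, every locally bounded semialgebraic function occurs with strict complementarity at all parameters. Even under this condition, deciding whether the central optimal solution is continuous at a given parameter is co-NP-hard when $d$ is part of the input.

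**Key words:** semidefinite programming, analytic center, sensitivity analysis, strict complementarity, semialgebraic functions.

**AMS subject classification:** 90C22, 90C31, 14P10.

## 1 Introduction

When an optimization problem has many optimal solutions, a path-following method selects one of them. Under strict complementarity, the central path leads to the analytic center of the optimal set, known as the central optimal solution. It is therefore natural to ask how this particular solution responds to a change in the right hand side. For linear programming the answer is reassuring: strict complementarity always holds, and the central optimal solution is Lipschitz continuous; see Holder, Sturm and Zhang [11].

Sturm and Zhang [19] took up the question for semidefinite programming (SDP). They gave one example in which the central optimal solution is discontinuous despite strict complementarity, and another in which the strictly complementary right hand sides form a set that is neither open nor closed. They also proved that the Jacobian of the central solution with respect to the right hand side converges along the central path whenever strict complementarity holds. Thus a finite limiting derivative can coexist with a jump. They left open what a sound sensitivity theory for general SDP should look like.

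Later work has added structural information. Hauenstein, Mohammad-Nezhad, Tang and Terlaky [8] showed that a one-parameter perturbation of the objective has finitely many transition points, and that the optimal set can be discontinuous between them. Bellon, Henrion, Kungurtsev and Mareček [3] sorted the local behavior of one-parameter solution trajectories into six types. Ding and Udell [6] obtained square-root bounds on the distance between optimal sets under strict complementarity. Pataki [16] gave a normal form for the individual programs that lack this property. These results do not say which functions the central optimal solution can be, which sets can carry strict complementarity, or how much the limiting Jacobian reveals.

We answer the three questions together. Let the right hand side range over an affine family on which the Slater condition holds, and observe the solution through a linear map. The observed solution, its limiting Jacobian and the strict complementarity set are semialgebraic. The solution is locally bounded, and a chain rule holds along curves of strictly complementary parameters, with finitely many exceptions. Our main result, Theorem 2.2, states that *there are no other restrictions*.

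For instance, the observed solution can be any of the following while strict complementarity holds at every parameter:

- the indicator function of an arbitrary semialgebraic set;
- the function $|u|^{1/q}$, for any positive integer $q$;
- the function $u$, with limiting derivative $-1$ at $u=0$.

Alternatively, the strict complementarity set can be any semialgebraic set, chosen independently of the function.

The closest earlier results belong to inverse parametric optimization. Baes, Diehl and Necoara [2] realized continuous functions as solutions of parametric convex programs. Hempel, Goulart and Lygeros [10] realized continuous piecewise affine functions as linear images of solutions of parametric linear programs, by optimizing over epigraphs of convex functions. For SDP that route is obstructed by Scheiderer's theorem [18] that some closed convex semialgebraic sets are not projections of spectrahedra. The distance to such a set is convex and semialgebraic, yet it is not the optimal value function of any of our families. By Theorem 2.2, it is nevertheless a linear image of a central optimal solution.

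Our construction uses three known devices: exact moment relaxations for sum-of-squares convex polynomials (Helton and Nie [9], Lasserre [12]), moment matrices on finite varieties (Laurent [13]), and differences of convex functions (as in [10] and Ahmadi and Hall [1]). The chain rule is modelled on the conservative fields of Bolte and Pauwels [5]. Schechtman [17] established such a rule for gradient limits of definable families that converge continuously. Its necessity is the easy half of our theorem, and the work lies in the converse.

**Plan of the paper.**

Section 2 states the characterization and proves necessity. Section 3 shows that a right hand side parameter can simulate linear equations that have variable coefficients and are switched on and off on prescribed sets. It also gives criteria for strict complementarity of the resulting program.

Section 4 computes the limiting derivatives of this program. Section 5 encodes algebraic functions by switched equations and completes the proof. Section 6 discusses the scope of the result. Two small switched systems are worked out in the Appendix.

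## 2 Parametric semidefinite programming

Write $\mathcal S^n$ for the space of real symmetric $n\times n$ matrices, with inner product $A\bullet B=\operatorname{tr}AB$. We consider the pair

$$
\begin{array}{llll}
(P_u)&\text{minimize } C\bullet X&\text{subject to}& \mathcal AX=b(u),\quad X\succeq0,\\[2pt]
(D_u)&\text{maximize } b(u)^{\mathrm T}y&\text{subject to}& \mathcal A^*y+Z=C,\quad Z\succeq0,
\end{array}
$$

where $b$ is an affine function of $u\in\Re^d$, and $C$ and the linear map $\mathcal A$ are fixed. We call this a *Slater family* if both problems have positive definite feasible solutions for every $u$. Redundant equations are tacitly deleted.

For $\mu>0$, the *central solution* $X(u,\mu)$ is the feasible minimizer of $C\bullet X-\mu\log\det X$. It is smooth in $u$. The *central optimal solution* $X^*(u)$ is the analytic center of the optimal set: among the optimal solutions of maximal rank, it maximizes the product of the nonzero eigenvalues. *Strict complementarity* holds at $u$ if $X+Z\succ0$ for some optimal pair. In that case one may take $X=X^*(u)$.

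We shall use three standard facts.

- A matrix $Z\succeq0$ is dual feasible exactly when $(C-Z)\bullet X$ is constant on the affine space $\mathcal AX=b(u)$.
- The dual Slater condition holds as soon as some $(P_u)$ has a nonempty bounded optimal set.
- Slater families with the same parameter can be combined in a block diagonal *direct sum*. Central solutions and central optimal solutions are then formed blockwise, and strict complementarity holds exactly when it holds in every summand.

We also need the following result. Its first assertion is due to Luo, Sturm and Zhang [14], and its second to Sturm and Zhang [19, Theorem 4.2 and (3.10)].

**Theorem 2.1** *If a Slater family is strictly complementary at $u$, then $X(u,\mu)=X^*(u)+O(\mu)$ as $\mu\downarrow0$. Moreover, the derivative of $X(u,\mu)$ with respect to $u$ has a finite limit.*

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is. We refer to [4] for the basic theory. Our main result is as follows.

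**Theorem 2.2** *Let $f:\Re^d\to\Re^k$, $\Sigma\subseteq\Re^d$ and $J:\Sigma\to\Re^{k\times d}$. The following statements are equivalent.*

*(i) There are a Slater family and a linear map $\pi$ such that strict complementarity holds exactly on $\Sigma$, and*

$$
\pi X^*(u)=f(u)\quad(u\in\Re^d),\qquad
\lim_{\mu\downarrow0}\frac{\partial\,\pi X(u,\mu)}{\partial u^{\mathrm T}}=J(u)\quad(u\in\Sigma).
$$

*(ii) The objects $f,\Sigma,J$ are semialgebraic, $f$ is locally bounded, and every $C^1$ semialgebraic curve $u:(0,1)\to\Sigma$ satisfies*

$$
\frac{d}{d\tau}f(u(\tau))=J(u(\tau))\,u'(\tau)\quad\text{for all but finitely many }\tau. \tag{2.1}
$$

**Proof that (i) implies (ii).** All three objects are defined by first order formulas over the reals, so they are semialgebraic by the Tarski–Seidenberg theorem.

Fix a dual feasible $(y_0,Z_0)$ with $Z_0\succ0$. Then $Z_0\bullet X^*(u)$ equals the optimal value minus $b(u)^{\mathrm T}y_0$. The optimal value is finite and convex in $u$, hence continuous. Therefore $X^*$ is locally bounded.

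For a given curve, the set where the identity in (2.1) fails is semialgebraic. If it is infinite, it contains an interval. The $C^1$ functions $\tau\mapsto\pi X(u(\tau),1/j)$ converge pointwise to $f(u(\tau))$, and their derivatives converge pointwise to $J(u(\tau))u'(\tau)$. By Baire's theorem, the derivatives are uniformly bounded on a subinterval. By dominated convergence, $f(u(\tau))$ is an indefinite integral of $J(u(\tau))u'(\tau)$ there. The identity thus holds almost everywhere on that subinterval, a contradiction. **Q.E.D.**

The converse is proved in Section 5. The proof also gives the next statement. Its last assertion is not automatic, because without strict complementarity the central path can miss the analytic center [7].

**Corollary 2.1** *Let $f:\Re^d\to\Re^k$ be locally bounded and semialgebraic, and let $\Sigma\subseteq\Re^d$ be semialgebraic. There are a Slater family, strictly complementary exactly on $\Sigma$, and a linear map $\pi$ with $\pi X^*=f$. Moreover, they can be chosen so that $\pi X(u,\mu)\to f(u)$ for every $u$ as $\mu\downarrow0$.*

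Special cases of the construction have polynomial size, with the following consequence.

**Proposition 2.1** *Consider Slater families with rational data that are strictly complementary at every parameter, with $d$ part of the input. It is co-NP-hard to decide whether $X^*$ is continuous at $u=0$. This remains true if $X^*$ is promised to be either polynomial in $u$ or discontinuous at $0$.*

**Proof.** The reduction is given in Example 2 of the Appendix. **Q.E.D.**

## 3 Switched systems of equations

A *basic open set* is a subset of $\Re^d$ defined by a finite, nonempty list of strict polynomial inequalities. A *switched system* is a finite nonempty list of pairs $(U_i,F_i)$, where the *switch* $U_i$ is a basic open set and $F_i:\Re^d\to\mathcal S^r$ is polynomial. Its solution set is

$$
\mathcal Y(u)=\{Y\succeq0\mid \operatorname{tr}Y=1,\ \ F_i(u)\bullet Y=0\text{ whenever }u\in U_i\}. \tag{3.1}
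$$

The system is *consistent* if two conditions hold. First, $\mathcal Y(u)\neq\emptyset$ for every $u$. Second, there are a point $u_0$ and a matrix $Y_0\succeq0$ of trace one such that $F_i(u_0)\bullet Y_0=0$ for all $i$. We write $Y^*(u)$ for the analytic center of $\mathcal Y(u)$.

A *certificate* at $u$ is a matrix

$$
W=\sum_{i:\,u\in U_i}\eta_iF_i(u)\succeq0\quad\text{with}\quad W+Y^*(u)\succ0.
$$

Since $W\bullet Y^*(u)=0$, its kernel is the range of $Y^*(u)$. The certificate is *smooth* if the $\eta_i$ extend to smooth functions such that $\sum_{i:\,u\in U_i}\eta_i(v)F_i(v)\succeq0$ for all $v$ near $u$. If $Y^*(u)\succ0$, then $W=0$ is a smooth certificate.

The aim of this section is to make (3.1) the optimal set of a program in which only the right hand side depends on $u$. We begin with some notation for moment matrices.

Fix $N\ge1$. For indeterminates $x=(x_1,\dots,x_p)$, let $\mathbf m(x)$ be the vector of monomials of degree at most $N$, beginning with $1$. Put $V(x)=\mathbf m(x)\otimes I_r$. Let $\mathcal P$ be the space of $\mathcal S^r$-valued polynomials of degree at most $2N$. Every $P\in\mathcal P$ has a *Gram matrix*, that is, a symmetric matrix $Z$ with $P(x)=V(x)^{\mathrm T}ZV(x)$.

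The *moment matrix* $M(L)$ of a linear functional $L$ on $\mathcal P$ is the symmetric matrix defined by

$$
Z\bullet M(L)=L(V^{\mathrm T}ZV)\quad\text{for all symmetric }Z.
$$

The map $L\mapsto M(L)$ is linear and injective. For the evaluation functional $\delta_{w,Y}(P)=P(w)\bullet Y$ we have

$$
M(\delta_{w,Y})=V(w)YV(w)^{\mathrm T},\qquad V(w)^{\mathrm T}V(w)=\|\mathbf m(w)\|^2I. \tag{3.2}
$$

When $r=1$ we abbreviate $\delta_{w,1}$ to $\delta_w$.

In any number $p$ of variables, define

$$
\phi(x)=\sum_a\left((a^{\mathrm T}x)^2+(a^{\mathrm T}x)^{2N}\right).
$$

Here $a$ runs through the points $(1,\dots,1)^{\mathrm T}+\alpha/N$, where $\alpha$ is a multi-index with $|\alpha|\le N$. These points lie in $[1,2]^p$, and no nonzero polynomial of degree at most $N$ vanishes on all of them. By duality, for each $j\le N$ the powers $(a^{\mathrm T}x)^j$ span the forms of degree $j$.

For a polynomial $g$, write

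$$
(R_wg)(x)=g(x)-g(w)-\nabla g(w)^{\mathrm T}(x-w).
$$

**Lemma 3.1** *Let $w\in\Re^p$.*

*(a) The polynomial $(R_w\phi)I$ has a Gram matrix $B_w\succeq0$ whose kernel is the range of $V(w)$.*

*(b) Suppose that $P\in\mathcal P$ agrees to first order at $w$ with a smooth function that is positive semidefinite near $w$. Then $P$ has a Gram matrix $Z_1+Z_2$ with*

$$
Z_1\succeq0,\qquad Z_2V(w)=0,\qquad V(w)^{\mathrm T}Z_1V(w)=P(w).
$$

**Proof.** (a) In one variable, the first order Taylor remainder of $\tau^2+\tau^{2N}$ at $\tau_0$ is $(\tau-\tau_0)^2\rho(\tau)$, where $\rho\ge1$ has degree $2N-2$. For small $\epsilon>0$, the polynomial $\rho(\tau)-\epsilon\sum_{j=0}^{N-1}(\tau-\tau_0)^{2j}$ is nonnegative, and hence a sum of squares.

It follows that $R_w\phi$ is a sum of squares of polynomials of degree at most $N$ that vanish at $w$. These include nonzero multiples of all $(a^{\mathrm T}(x-w))^j$ with $1\le j\le N$. They therefore span the polynomials of degree at most $N$ that vanish at $w$. Tensoring the resulting Gram matrix with $I_r$ gives $B_w$.

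(b) A nonnegative smooth function has zero gradient at its zeros. Hence each $\partial_jP(w)$ vanishes, as a quadratic form, on $\ker P(w)$. We can therefore write

$$
\partial_jP(w)=T_jP(w)^{1/2}+P(w)^{1/2}T_j^{\mathrm T}.
$$

Set $\Theta(x)=P(w)^{1/2}+\sum_j(x_j-w_j)T_j$. Then $\Theta\Theta^{\mathrm T}$ has a Gram matrix $Z_1\succeq0$. The difference $P-\Theta\Theta^{\mathrm T}$ involves only monomials $(x-w)^\alpha$ with $2\le|\alpha|\le2N$. Each of these is a product of two polynomials of degree at most $N$ that vanish at $w$. This gives a Gram matrix $Z_2$ of the difference with $Z_2V(w)=0$. Evaluation at $w$ gives the last identity. **Q.E.D.**

We now construct the program. Choose polynomials $g_1,\dots,g_s$ and nonempty index sets $S_i$ such that

$$
U_i=\{u\mid g_j(u)>0\text{ for all }j\in S_i\}.
$$

Every polynomial is a linear combination of even powers of affine functions. Thus $g_j=g_j^+-g_j^-$, where $g_j^+$ and $g_j^-$ are nonnegative combinations of such powers. After adding $\|u\|^2+2d$ to both, we have $g_j^\pm(u)>2\|u\|_1$. Each $R_ug_j^\pm$ is a sum of squares, because it is a sum of nonnegative univariate polynomials in affine functions.

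Take indeterminates $x=(v,t)\in\Re^d\times\Re^s$, and put

$$
\psi(\xi)=\xi^3(1+\xi),\qquad \gamma_i(x)=\prod_{j\in S_i}\psi\big(t_j-g_j^-(v)\big). \tag{3.3}
$$

Let $\mathcal G$ be the span of the matrix polynomials $\ell(x)\gamma_i(x)F_i(v)$, where $\ell$ is affine. Choose $N$ so that these polynomials and the $g_j^\pm$ have degree at most $2N$.

The unknowns are a functional $K$ on scalar polynomials in $v$ and a functional $L$ on $\mathcal S^r$-valued polynomials in $x$, both up to degree $2N$. The program is

$$
\begin{array}{lll}
\text{minimize}&K(\phi(v))+L(\phi(x)I)\\[2pt]
\text{subject to}&K(1)=L(I)=1,\\
&K(v_j)=L(v_jI)=u_j,&j=1,\dots,d,\\
&L(G)=0,&G\in\mathcal G,\\
&\sigma_j^\pm:=L(t_jI)-K(g_j^\pm)\ge0,&j=1,\dots,s,\\
&M(K)\succeq0,\quad M(L)\succeq0.
\end{array}\tag{3.4}
$$

The matrix $X=\operatorname{diag}(M(K),M(L),\sigma)$ is an injective linear image of $(K,L)$. Hence (3.4) has the form $(P_u)$.

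**Theorem 3.1** *For a consistent switched system, (3.4) is a Slater family. Given $u$, put $w=(u,t^*)$, where $t_j^*=\max\{g_j^+(u),g_j^-(u)\}$.*

*(a) The optimal solutions are the pairs $(\delta_u,\delta_{w,Y})$ with $Y\in\mathcal Y(u)$. The central optimal solution corresponds to $Y=Y^*(u)$.*

*(b) Strict complementarity holds at $u$ if there is a smooth certificate at $u$.*

*(c) Strict complementarity fails at $u$ if there is no certificate at $u$.*

**Proof.** (a) Since $t_j^*-g_j^-(u)=\max\{g_j(u),0\}$, we have $\gamma_i(w)>0$ if $u\in U_i$, and $\gamma_i(w)=0$ otherwise. Consequently, $(\delta_u,\delta_{w,Y})$ is feasible exactly when $Y\in\mathcal Y(u)$.

The bound $t_j^*>2\|u\|_1$ gives $a^{\mathrm T}w>0$ for every $a\in[1,2]^{d+s}$. Hence $\partial\phi(w)/\partial t_j>0$. Split this number as $\lambda_j^++\lambda_j^-$, where $\lambda_j^\pm>0$ if $g_j^\pm(u)=t_j^*$ and $\lambda_j^\pm=0$ otherwise. If $(K,L)$ satisfies the equations of (3.4), then

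$$
\lambda_j^\pm\big(L(t_jI)-t_j^*\big)=\lambda_j^\pm\big(\sigma_j^\pm+K(R_ug_j^\pm)\big).
$$

Expanding $\phi$ at $u$ and at $w$, we find that the objective minus $\phi(u)+\phi(w)$ equals

$$
K\Big(R_u\phi+\sum_{j,\pm}\lambda_j^\pm R_ug_j^\pm\Big)+L\big((R_w\phi)I\big)+\sum_{j,\pm}\lambda_j^\pm\sigma_j^\pm .
$$

By Lemma 3.1(a), this can be written as

$$
Z_K\bullet M(K)+B_w\bullet M(L)+\lambda^{\mathrm T}\sigma, \tag{3.5}
$$

where $Z_K\succeq0$ has kernel spanned by $\mathbf m(u)$.

Expression (3.5) is nonnegative on the feasible set and vanishes at the pairs listed in (a). Conversely, if it vanishes at a feasible pair, then the ranges of $M(K)$ and $M(L)$ lie in those of $\mathbf m(u)$ and $V(w)$. By (3.2), $K=\delta_u$ and $L=\delta_{w,Y}$ for some $Y$. Since $\mathcal Y(u)\ne\emptyset$, this identifies the optimal set.

Only the block $M(L)$ varies on this set, and its nonzero eigenvalues are those of $\|\mathbf m(w)\|^2Y$. The analytic centers therefore correspond.

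*The Slater condition.* The optimal set is nonempty and bounded, so the dual condition holds.

For the primal condition, observe that the vectors $\psi(\xi)(1,\xi)$ at $\xi=-2,-1/2,1$ positively span $\Re^2$. Add suitable masses at these three points to a Gaussian measure, and normalize. The result is a probability law with full support and finite moments such that

$$
\mathbb E\,\psi(\xi)=\mathbb E\,\xi\psi(\xi)=0.
$$

Let $\xi_1,\dots,\xi_s$ have this law and let $v$ be Gaussian with mean $u_0$ and identity covariance, all independent. Put $t_j=g_j^-(v)+\xi_j$, and define

$$
K_0(g)=\mathbb E\,g(v),\qquad L_0(P)=\frac1r\,\mathbb E\operatorname{tr}P(v,t).
$$

Both moment matrices are positive definite. For fixed $v$, an affine function $\ell(x)$ is affine in the $\xi_j$, so $\mathbb E[\ell\gamma_i\mid v]=0$. Thus $(K_0,L_0)$ satisfies the equations of (3.4) at $u_0$.

By consistency, $(\delta_{u_0},\delta_{(u_0,\bar t),Y_0})$ also satisfies these equations, and it has $\sigma>0$ when all entries of $\bar t$ are large. A convex combination with small positive weight on $(K_0,L_0)$ is strictly feasible at $u_0$. Averaging it with a feasible solution at $2u-u_0$ gives a strictly feasible solution at $u$.

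(b) Let $W$ be a smooth certificate, with coefficients $\eta_i(v)$. For each $i$ with $u\in U_i$, let $\ell_i$ be the first order Taylor polynomial of $\eta_i(v)/\gamma_i(x)$ at $w$. Then

$$
G=\sum_{i:\,u\in U_i}\ell_i\gamma_iF_i\in\mathcal G \tag{3.6}
$$

agrees with $\sum\eta_i(v)F_i(v)$ to first order at $w$. Apply Lemma 3.1(b) to $G$ and put $Z_L=B_w+\epsilon(Z_1+Z_2)$.

For small $\epsilon>0$, the matrix $B_w+\epsilon Z_2$ is positive semidefinite with the same kernel as $B_w$. Hence $Z_L\succeq0$ and

$$
\ker Z_L=V(w)\ker W=\operatorname{range}M(\delta_{w,Y^*(u)}).
$$

Since $L(G)=0$ is one of the constraints, $B_w$ may be replaced by $Z_L$ in (3.5). Thus $\operatorname{diag}(Z_K,Z_L,\lambda)$ is dual feasible and strictly complementary to $X^*(u)$.

(c) Suppose that $Z$ is dual optimal and $X^*(u)+Z\succ0$. Let $Z_L$ be its diagonal block corresponding to $M(L)$, and put $W=V(w)^{\mathrm T}Z_LV(w)$. Then $W\succeq0$, and (3.2) gives $W+Y^*(u)\succ0$.

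Let $Y$ be any symmetric matrix of trace one that satisfies the equations in (3.1). The pair $(\delta_u,\delta_{w,Y})$ satisfies the equations of (3.4), and its objective equals the optimal value. Its matrix $X$ is therefore orthogonal to $Z$. The blocks other than $M(L)$ are those of $X^*(u)$ and contribute zero, so $W\bullet Y=0$.

Such matrices $Y$ span the solution space of the homogeneous equations in (3.1). Hence $W$ is a combination of the $F_i(u)$ with $u\in U_i$, and so it is a certificate. **Q.E.D.**

## 4 Limiting derivatives

The switches act on the limiting derivative just as they act on the solution. This remains true on the boundary of a switch, because $\psi$ has a triple zero at the origin.

**Theorem 4.1** *Consider a consistent switched system in which all equations have the same switch $U$, described by the same inequalities. Let $E:\Re^d\to\mathcal S^r$ be a polynomial of degree at most $2N$ with $\operatorname{tr}E\equiv0$. For the program (3.4), put $\pi X=L(E(v))$.*

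*(a) Let $u\in U$ have a smooth certificate. Suppose that, for $v$ near $u$,*

$$
E(v)=\theta(v)I+\sum_i\zeta_i(v)F_i(v)+Q(v), \tag{4.1}
$$

*where $\theta,\zeta_i,Q$ are smooth, $Q(v)\succeq0$, and $Q(u)Y^*(u)=0$. Then $\pi X^*(u)=\theta(u)$ and $\nabla_u\pi X(u,\mu)\to\nabla\theta(u)$ as $\mu\downarrow0$.*

*(b) If $u\notin U$, then $\pi X^*(u)=0$ and $\nabla_u\pi X(u,\mu)\to0$ as $\mu\downarrow0$.*

*In both cases strict complementarity holds at $u$.*

**Proof.** In case (b) we have $Y^*(u)=I/r$. Strict complementarity and the values $\pi X^*(u)=E(u)\bullet Y^*(u)$ therefore follow in both cases from Theorem 3.1.

To compute derivatives, we isolate the functional $L$. For $z\in\Re^{d+s}$, consider

$$
\begin{array}{ll}
\text{minimize}&L(\phi I)-\mu\log\det M(L)\\
\text{subject to}&L(I)=1,\quad L(x_jI)=z_j\ \ (1\le j\le d+s),\quad L(\mathcal G)=0.
\end{array}\tag{4.2}
$$

All members of $\mathcal G$ are divisible by the common polynomial $\gamma_i$. Hence the constraints are independent once a basis of $\mathcal G$ is chosen. On the feasible set, $L(\phi I)$ differs by a constant from $L((1+R_z\phi)I)$, and $(1+R_z\phi)I$ has a positive definite Gram matrix. Consequently, (4.2) has a unique minimizer $L_{z,\mu}$, smooth in $z$, on the open set of $z$ for which it is strictly feasible. Put $\Psi(z,\mu)=L_{z,\mu}(E)$.

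Let $z(u,\mu)$ be the vector of first moments $L(x_jI)$ of the central solution of (3.4). The slacks $\sigma$ depend on $L$ only through these moments, so

$$
\pi X(u,\mu)=\Psi(z(u,\mu),\mu).
$$

The first $d$ entries of $z(u,\mu)$ are $u$. With $w$ as in Theorem 3.1, Theorem 2.1 gives

$$
z(u,\mu)=w+O(\mu),\qquad \frac{\partial z(u,\mu)}{\partial u^{\mathrm T}}=O(1). \tag{4.3}
$$

It therefore suffices to prove that $\nabla_z\Psi$, evaluated at $z(u,\mu)$, tends to $(\nabla\theta(u),0)$ in case (a), and to $0$ in case (b).

(a) As in (3.6), choose $G\in\mathcal G$ that agrees with $\sum\zeta_iF_i$ to first order at $w$. Then

$$
P(x)=E(v)-\big(\theta(u)+\nabla\theta(u)^{\mathrm T}(v-u)\big)I-G(x)
$$

agrees with $Q(v)$ to first order at $w$. Let $Z_P$ be the Gram matrix of $P$ supplied by Lemma 3.1(b). Since $Q(u)Y^*(u)=0$, we have $Z_PM^*=0$, where $M^*=M(\delta_{w,Y^*(u)})$.

Put $z=z(u,\mu)$ and $M=M(L_{z,\mu})$. Let $M'$ be the derivative of this matrix with respect to $z$ in a fixed direction $h$. The constraints of (4.2) give

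$$
h^{\mathrm T}\nabla_z\Psi=h^{\mathrm T}(\nabla\theta(u),0)+Z_P\bullet M'.
$$

Write $\|S\|_M=\|M^{-1/2}SM^{-1/2}\|_F$, and let $|Z_P|$ be the matrix absolute value. Since $M=M^*+O(\mu)$ and $|Z_P|M^*=0$,

$$
|Z_P\bullet M'|\le\|M^{1/2}Z_PM^{1/2}\|_F\,\|M'\|_M\le(|Z_P|\bullet M)\,\|M'\|_M=O(\mu)\,\|M'\|_M. \tag{4.4}
$$

It remains to bound $\|M'\|_M$. Differentiating the optimality condition shows that $M^{-1}M'M^{-1}$ is orthogonal to every moment matrix satisfying the homogeneous constraints of (4.2). Hence $M'$ has the least $M$-norm among all solutions of the differentiated constraints.

Put $z_\pm=z\pm\sqrt\mu\,h$. For small $\mu$, the first $d$ coordinates of $z_\pm$ form points $u_\pm\in U$. Choose $Y_\pm\in\mathcal Y(u_\pm)$ and let $M_\pm=M(\delta_{z_\pm,Y_\pm})\succeq0$. These matrices satisfy the constraints of (4.2) at $z_\pm$. Therefore

$$
\|M'\|_M\le\frac{\|M_+-M_-\|_M}{2\sqrt\mu}\le\frac{M^{-1}\bullet(M_++M_-)}{2\sqrt\mu}.
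$$

The matrix $M_++M_--2M$ satisfies the homogeneous constraints. Also $L_{z,\mu}(\phi I)\ge\phi(z)$, by Lemma 3.1(a). The optimality condition thus yields

$$
\begin{aligned}
\mu M^{-1}\bullet(M_++M_--2M)&=\phi(z_+)+\phi(z_-)-2L_{z,\mu}(\phi I)\\
&\le\phi(z_+)+\phi(z_-)-2\phi(z)=O(\mu).
\end{aligned}
$$

Hence $\|M'\|_M=O(\mu^{-1/2})$, and the expression in (4.4) tends to zero.

(b) Since $u\notin U$, the argument of some factor in (3.3) vanishes at $w$. Every $G\in\mathcal G$ therefore satisfies

$$
G(x)=O(\|x-w\|^3). \tag{4.5}
$$

We rescale (4.2) so that it stays regular at $\mu=0$. Put $\nu=\sqrt\mu$, and describe $L$ by the matrices $Y_\alpha\in\mathcal S^r$, $|\alpha|\le2N$, defined by

$$
L\big((x-z)^\alpha S\big)=\nu^{\min\{|\alpha|,2\}}\,S\bullet Y_\alpha\qquad(S\in\mathcal S^r).
$$

Write $M(L)$ in the basis $(x-z)^\alpha$, and divide the block rows and columns with $\alpha\ne0$ by $\nu$. The resulting matrix $\widehat M$ has blocks $Y_{\alpha+\beta}$, except that the blocks $(0,\beta)$ and $(\beta,0)$ with $|\beta|\ge2$ carry a factor $\nu$.

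Let $G^1,G^2,\dots$ be a basis of $\mathcal G$. Denote the Taylor coefficients of $\phi,G^j,E$ at $z$ by $\phi_\alpha(z),G^j_\alpha(z),E_\alpha(z)$. After dividing by $\mu$ and dropping constants, (4.2) becomes

$$
\begin{array}{ll}
\text{minimize}&\displaystyle\sum_{|\alpha|\ge2}\phi_\alpha(z)\operatorname{tr}Y_\alpha-\log\det\widehat M\\[6pt]
\text{subject to}&\operatorname{tr}Y_0=1,\qquad\operatorname{tr}Y_\alpha=0\ \ (|\alpha|=1),\\[4pt]
&\displaystyle\sum_{|\alpha|\le1}T^j_\alpha\bullet Y_\alpha+\sum_{|\alpha|\ge2}G^j_\alpha(z)\bullet Y_\alpha=0\quad\text{for all }j,
\end{array}\tag{4.6}
$$

where $T_\alpha^j=\nu^{|\alpha|-2}G_\alpha^j(z)$.

For the moment, regard $\varepsilon=(\nu,(T^j_\alpha))$ as an independent parameter. At $\varepsilon=0$, Fischer's determinant inequality and the arithmetic-geometric mean inequality force any minimizer to have $Y_0=I/r$ and $Y_\alpha=0$ for $|\alpha|=1$. What remains is a barrier problem for the matrix $[Y_{\alpha+\beta}]_{\alpha,\beta\ne0}$.

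At $z=w$, this remaining problem has a positive definite cost matrix, by Lemma 3.1(a). By (4.5), its constraints are independent, and the moments about $w$ of the functional $L_0$ from Section 3 give a strictly feasible point. Hence (4.6) has a minimizer at $(z,\varepsilon)=(w,0)$. The Hessian there is positive definite, because $(Y_\alpha)\mapsto\widehat M$ is injective.

By the implicit function theorem, the minimizer of (4.6) is smooth in $(z,\varepsilon)$ near $(w,0)$. So is

$$
\widehat\Psi(z,\varepsilon)=\sum_\alpha\nu^{\min\{|\alpha|,2\}}E_\alpha(z)\bullet Y_\alpha .
$$

Since $\operatorname{tr}E\equiv0$, we have $\widehat\Psi(z,0)\equiv0$.

Now restore the actual value $\varepsilon=\varepsilon(z,\mu)$, so that $\Psi(z,\mu)=\widehat\Psi(z,\varepsilon(z,\mu))$. By (4.3) and (4.5), both $\varepsilon$ and its derivative with respect to $z$ are $O(\sqrt\mu)$ at $z=z(u,\mu)$. The chain rule gives $\nabla_z\Psi=O(\sqrt\mu)$. **Q.E.D.**

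## 5 Prescribing the central solution

Call a pair $f:\Re^d\to\Re$, $J:\Re^d\to\Re^d$ *realizable* if statement (i) of Theorem 2.2 holds with $\Sigma=\Re^d$, the Jacobian being written as a gradient. By taking direct sums, we see that the realizable pairs form a vector space. We shall build the pairs we need from the following functions.

Let $q(u,\tau)$ be a polynomial of degree $e\ge1$ in $\tau$. Choose signs and put $h_j=\pm\partial^jq/\partial\tau^j$ for $j=1,\dots,e$. Let $O$ be the set of $u$ for which $q(u,\cdot)$ has a root $\vartheta(u)$ at which all the $h_j$ are positive. The leading coefficient of $q$ does not vanish on $O$.

For $u\in O$, the set $\{\tau\mid h_j(u,\tau)\ge0,\ j=1,\dots,e\}$ is an interval. This is the argument of Thom's lemma [4]: going down from $j=e$, each derivative is monotone on the interval cut out by the higher ones. The polynomial $q(u,\cdot)$ is strictly monotone on the final interval, so

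$$
q(u,\tau)=0\ \text{ and }\ h_j(u,\tau)\ge0\ \ (1\le j\le e)\quad\Longrightarrow\quad\tau=\vartheta(u). \tag{5.1}
$$

By the implicit function theorem, $O$ is open and $\vartheta$ is smooth. We call $\vartheta:O\to\Re$ a *simple root*.

**Lemma 5.1** *The domain of a real semialgebraic function can be partitioned into finitely many semialgebraic sets, on each of which the function is the restriction of a simple root.*

**Proof.** Describe the graph of the function $a$ by sign conditions on finitely many polynomials in $(u,\tau)$. For each $u$ in the domain, one of these polynomials vanishes at $(u,a(u))$ without vanishing identically in $\tau$. Otherwise the graph would contain a vertical interval.

Close this finite family under differentiation in $\tau$ and deletion of leading terms in $\tau$. For each $u$, choose a member of least degree in $\tau$ that vanishes at $(u,a(u))$ and has nonzero leading coefficient at $u$. Break ties in a fixed order. Its degree $e$ is positive, and by minimality its derivatives of orders $1,\dots,e$ do not vanish at $(u,a(u))$. Partition the domain according to the chosen polynomial and the signs of these derivatives. **Q.E.D.**

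**Lemma 5.2** *Let $\vartheta:O\to\Re$ be a simple root, let $\beta$ and $\omega$ be polynomials, and put $\theta=\beta\vartheta$. Suppose that $|\theta|<\omega$ on a semialgebraic set $\Omega\subseteq O$. Then the pair equal to $(\theta,\nabla\theta)$ on $\Omega$, and to zero elsewhere, is realizable.*

**Proof.** *Reduction to one switch.* By the finiteness theorem [4, Theorem 2.7.2], every open semialgebraic set is a finite union of basic open sets. Apply this to $\{u\in O\mid|\theta(u)|<\omega(u)\}$. After partitioning $\Omega$, we may assume that it lies in one of these basic open sets, say $U'$.

The indicator function of any semialgebraic set is an integer combination of indicators of basic open sets, because $1_{\{g=0\}}=1-1_{\{g>0\}}-1_{\{-g>0\}}$. Multiply such an expression for $1_\Omega$ by $1_{U'}$. By linearity, it suffices to treat the case in which $\Omega$ is a nonempty basic open set $U$.

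*The switched system.* For $v\in U$, let $\mathcal R_v=\Re[\tau]/(q(v,\cdot))$. A linear functional $\Lambda$ on $\mathcal R_v$ has coordinates $\Lambda(1),\dots,\Lambda(\tau^{e-1})$. Put $h_0=1$ and

$$
H_j(\Lambda)=\big[\Lambda(h_j\tau^{a+b})\big]_{0\le a,b<e},\qquad j=0,\dots,e.
$$

We claim that

$$
H_0(\Lambda),\dots,H_e(\Lambda)\succeq0\quad\Longrightarrow\quad\Lambda=c\,\delta_{\vartheta(v)}\ \text{ for some }c\ge0. \tag{5.2}
$$

Indeed, $(y,y')\mapsto\Lambda(yy')$ is then a positive semidefinite form on $\mathcal R_v$. On the quotient by its null space, multiplication by $\tau$ is self-adjoint and is annihilated by $q(v,\cdot)$. By the spectral theorem, $\Lambda$ is a positive combination, possibly empty, of evaluations at distinct real roots. Testing $H_j$ on Lagrange interpolation polynomials shows that $h_j\ge0$ at each of these roots. Now (5.1) gives (5.2).

Call a rational function *regular* if its denominator does not vanish on $U$. The entries of $H_j(\Lambda)$ are linear in the coordinates of $\Lambda$, with regular coefficients. Cauchy's root bound shows that $|\vartheta|$ is bounded by a regular function. We can therefore choose a regular function $\kappa>0$ such that $\kappa\sum_j\operatorname{tr}H_j(\delta_\vartheta)<1$ on $U$. Define

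$$
Y(v,\Lambda)=\operatorname{diag}\left(
\begin{bmatrix}\Lambda(1)&\beta\Lambda(\tau)/\omega\\ \beta\Lambda(\tau)/\omega&\Lambda(1)\end{bmatrix},\
\kappa H_0,\dots,\kappa H_e,\
\Lambda(1)-\kappa\sum_j\operatorname{tr}H_j\right).
$$

This matrix has trace $3\Lambda(1)$. As $\Lambda$ varies, it fills an $e$-dimensional subspace $\mathcal M(v)\subseteq\mathcal S^r$ with a basis of regular functions.

The orthogonal projector onto $\mathcal M(v)^\perp$ is then regular too. Clear its denominators and apply it to a basis of $\mathcal S^r$. This gives polynomials $F_i$ that span $\mathcal M(v)^\perp$ for every $v\in U$. Moreover, every smooth local section of $\mathcal M^\perp$ is a combination of the $F_i$ with smooth coefficients.

Give all the $F_i$ the switch $U$. By (5.2), for $v\in U$ the set $\mathcal Y(v)$ consists of the single matrix

$$
Y^*(v)=Y(v,\delta_{\vartheta(v)}/3).
$$

In particular, the system is consistent. The first and last blocks of $Y^*(v)$ are positive definite. Each remaining block has rank one, with range spanned by $(1,\vartheta,\dots,\vartheta^{e-1})^{\mathrm T}$.

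Let $E(v)$ have entries $3\omega(v)/2$ in positions $(1,2)$ and $(2,1)$, and zeros elsewhere. Then

$$
\big(E(v)-\theta(v)I\big)\bullet Y(v,\Lambda)=\Lambda\big(3\beta(v)(\tau-\vartheta(v))\big). \tag{5.3}
$$

By Theorem 4.1, it remains to find a smooth certificate and a decomposition (4.1) at each point of $U$.

*The certificates.* Factor $q=(\tau-\vartheta)\tilde q$, so that $\tilde q(\vartheta)\ne0$. The algebra $\mathcal R_v$ is the direct sum of the ideals $\Re\tilde q$ and $\mathcal I_v=(\tau-\vartheta)$. A basis of $\mathcal I_v$ is given by the entries of

$$
\mathbf b=(\tau-\vartheta)(1,\dots,\tau^{e-2})^{\mathrm T}=T(v)^{\mathrm T}(1,\dots,\tau^{e-1})^{\mathrm T},
$$

where $T(v)$ is smooth and has rank $e-1$. Consider the linear map

$$
\Gamma_v:(\mathcal S^{e-1})^{e+1}\to\mathcal I_v,\qquad \Gamma_v(S_0,\dots,S_e)=\sum_jh_j\,\mathbf b^{\mathrm T}S_j\mathbf b.
$$

For $e=1$ these spaces are zero, and the two assertions that follow are vacuous.

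First, $\Gamma_v$ is onto. Its image contains $(\tau-\vartheta)^2y$ for every polynomial $y$ of degree at most $e-2$. Such an element is divisible by $q$ only if $\tilde q$ divides $y$, that is, only if $y=0$. The image therefore has dimension $e-1$.

Second, $\ker\Gamma_v$ contains a tuple of positive definite matrices. Otherwise, separation gives a nonzero functional $\Lambda$ on $\mathcal I_v$ with $\Lambda(h_jy^2)\ge0$ for all $y\in\mathcal I_v$ and all $j$. Extend $\Lambda$ by zero on $\Re\tilde q$. The same inequalities then hold for all $y\in\mathcal R_v$. By (5.2), $\Lambda$ vanishes on $\mathcal I_v$, a contradiction.

The matrix of $\Gamma_v$ in the basis $\mathbf b$ is smooth in $v$. By the two assertions, for any smooth right hand side $y(v)\in\mathcal I_v$, the equation $\Gamma_vS=y(v)$ has a smooth local solution with all $S_j(v)\succ0$. For such a solution, put

$$
Q_y(v)=\kappa^{-1}\operatorname{diag}\big(0_{2\times2},\,TS_0T^{\mathrm T},\dots,TS_eT^{\mathrm T},\,0\big).
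$$

This matrix is positive semidefinite, its kernel is the range of $Y^*(v)$, and

$$
Q_y(v)\bullet Y(v,\Lambda)=\Lambda(y(v)).
$$

For $y=0$, it lies in $\mathcal M(v)^\perp$ and is a smooth certificate. For $y=3\beta(\tau-\vartheta)$, equation (5.3) shows that $E-\theta I-Q_y$ lies in $\mathcal M(v)^\perp$. This is the decomposition (4.1). **Q.E.D.**

We can now complete the proof of the main theorem.

**Proof that (ii) implies (i) in Theorem 2.2.** By taking direct sums, we may assume that $k=1$. We match first the values, then the derivatives, and finally the set $\Sigma$.

*The values.* The supremum of $|f|$ over the ball of radius $\rho$ is a finite, nondecreasing semialgebraic function of $\rho$. It has polynomial growth, so $|f|<\omega$ for some polynomial $\omega$. Lemma 5.1 and Lemma 5.2, with $\beta=1$, now give a realizable pair $(f,J_0)$.

*The derivatives.* By the implication already proved, $J_0$ is semialgebraic and $(f,J_0)$ satisfies (2.1). Put $\Delta=J-J_0$ on $\Sigma$. Along every $C^1$ semialgebraic curve in $\Sigma$,

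$$
\Delta(u(\tau))^{\mathrm T}u'(\tau)=0\quad\text{for all but finitely many }\tau. \tag{5.4}
$$

We show by induction on $\dim\Omega$ that $(0,1_\Omega\Delta)$ is realizable for every semialgebraic $\Omega\subseteq\Sigma$. The empty set starts the induction.

Let $\beta_1,\dots,\beta_l$ generate the ideal of polynomials vanishing on $\Omega$. The Zariski closure of $\Omega$ has dimension $\dim\Omega$, and its singular locus has smaller dimension [4, Sections 2.8 and 3.3]. We can thus partition $\Omega$ into a set of smaller dimension and finitely many smooth semialgebraic manifolds of dimension $\dim\Omega$, on each of which $\Delta$ is continuous and the gradients $\nabla\beta_j$ have rank $d-\dim\Omega$. The induction hypothesis covers the set of smaller dimension.

On each of the manifolds, the $\nabla\beta_j$ span the normal space. Every tangent vector is the velocity of a smooth semialgebraic arc, so (5.4) and continuity show that $\Delta$ is normal. Hence

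$$
\Delta=\sum_ja_j\nabla\beta_j,
$$

where the coefficient vector of least norm is semialgebraic.

For each $j$, use Lemma 5.1 to partition the manifold into sets on which $a_j$ is a simple root $\vartheta$. At the points of such a set, $\theta=\beta_j\vartheta$ has value zero and gradient $a_j\nabla\beta_j$. Apply Lemma 5.2 with $\omega=1$ and sum the resulting pairs. This completes the induction.

Taking $\Omega=\Sigma$, we obtain an everywhere strictly complementary Slater family that produces $f$ on $\Re^d$ and $J$ on $\Sigma$.

*The set $\Sigma$.* The complement of $\Sigma$ is a finite union of sets $U\cap\{h=0\}$, with $U$ basic open and $h$ a polynomial. For each such set, Example 1 of the Appendix supplies a Slater family that fails strict complementarity exactly there. Add these families as direct summands, and let $\pi$ vanish on their blocks. The functions $\pi X^*(u)$ and $\pi X(u,\mu)$ are unchanged, and strict complementarity now holds exactly on $\Sigma$. **Q.E.D.**

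Corollary 2.1 follows by omitting the middle step. The map $\pi$ reads only summands that are strictly complementary everywhere, so Theorem 2.1 gives $\pi X(u,\mu)\to f(u)$ for every $u$.

## 6 Discussion

Theorem 2.2 identifies what the limiting Jacobian of [19] reveals in general. Along a segment of strictly complementary parameters, it is the true derivative of the central optimal solution outside a finite set. The change in the solution is then its integral plus finitely many jumps. It gives no information about the jumps, since adding a semialgebraic function with finitely many values to $f$ preserves condition (ii) with the same $J$. Nor does its value at a single parameter constrain the nearby behavior of $f$, since $J$ can be changed arbitrarily at finitely many points.

Any stronger theorem about these three objects must therefore assume more than the Slater condition and strict complementarity, or depend on the size or data of the program. Proposition 2.1 adds a computational limit. Unless $\mathrm P=\mathrm{NP}$, no polynomial time test recognizes the points of continuity, even under both conditions.

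Our parameter moves the right hand side within an affine subspace, and we prescribe a linear image of the solution. We have not characterized the full matrix $X^*(b)$ as a function of the entire right hand side. The programs we construct are also large and degenerate. It would be interesting to know how small they can be made, and which triples remain possible when the primal optimal solution is required to be unique.

## Appendix

**Example 1** *Let $U$ be a basic open set and $h$ a polynomial. With $r=3$, consider the switched system*

$$
\begin{array}{ll}
Y_{11}=0,\quad Y_{22}=2Y_{13}&\text{on }U,\\
Y_{22}=0&\text{on }U\cap\{h^2>0\}.
\end{array}
$$

The matrix $\operatorname{diag}(0,0,1)$ satisfies all three equations, so the system is consistent. For $u\in U$, it is the only member of $\mathcal Y(u)$. There are three cases.

1. If $u\notin U$, then $Y^*(u)=I/3$, and $W=0$ is a smooth certificate.

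2. If $u\in U$ and $h(u)\ne0$, then $W=\operatorname{diag}(1,1,0)$ is a smooth certificate.

3. If $u\in U$ and $h(u)=0$, then a certificate must have the form
$$
W=\begin{bmatrix}\eta_1&0&-\eta_2\\0&\eta_2&0\\-\eta_2&0&0\end{bmatrix}\succeq0.
$$
This forces $\eta_2=0$, so $W+Y^*(u)$ is singular. Hence no certificate exists.

By Theorem 3.1, the associated Slater family fails strict complementarity exactly on $U\cap\{h=0\}$.

**Example 2** *Given a rational symmetric matrix $(a_{ij})$, put $g(u)=-\sum_{i,j}a_{ij}u_i^2u_j^2$. With $r=2$, consider the switched system*

$$
4Y_{12}=\operatorname{tr}Y\quad\text{on }\{g>0\}.
$$

The system is consistent, and

$$
Y^*(u)=\begin{bmatrix}1/2&1/4\\1/4&1/2\end{bmatrix}\ \text{ if }g(u)>0,\qquad Y^*(u)=\frac12I\ \text{ otherwise.}
$$

Both matrices are positive definite. Thus (3.4) is a Slater family that is strictly complementary at every parameter. By (3.2), $Y^*(u)$ is a principal submatrix of $X^*(u)$.

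The identity

$$
12u_i^2u_j^2=(u_i+u_j)^4+(u_i-u_j)^4-2u_i^4-2u_j^4
$$

gives polynomials $g^\pm$ of degree at most four with rational coefficients. The members of $\mathcal G$ then have degree at most $17$, so we may take $N=9$. As $N$ is fixed, the data of (3.4) can be computed and put in standard form in polynomial time.

If $(a_{ij})$ is copositive, then $g\le0$ everywhere. In that case $t^*=g^-(u)$ and $Y^*(u)=I/2$, so $X^*$ is polynomial in $u$. Otherwise, by homogeneity, points with $g(u)>0$ accumulate at the origin, where $g$ vanishes. Then $X^*$ is discontinuous at $0$. Deciding copositivity is co-NP-complete by Murty and Kabadi [15], which proves Proposition 2.1.
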